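\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ot}{\tilde O}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{On the Visibility of Global Minima in Overspecified Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training loss of a neural network is far from convex, yet in experiments it often decreases monotonically along the straight line from the random initialization to a solution. We prove that such a line exists as soon as the network is slightly larger than the data requires. Suppose that $m$ normalized examples are interpolated by a ReLU network of fixed depth, width $k$ and norm $B$. Take a network with one more layer and width $\max\{k+O(1),\mathrm{polylog}(mB)\}$, with standard Gaussian initialization. With probability arbitrarily close to one, the squared loss decreases strictly along a segment from the initial point to a global minimum. In particular, width $2\sqrt m+O(1)$ suffices for any polynomially separated inputs with any bounded labels. The extra layer can be dropped for two-layer networks of width $k\cdot\mathrm{polylog}(mkB)$, and at every depth for width $\mathrm{poly}(k,B,\log m)$.
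\end{abstract}

\section{Introduction}

Neural networks are trained by local search on a non-convex objective, and this works much better than worst-case theory suggests. One of the simplest signs that the objective is benign was found by \citet{goodfellow}. They plotted the loss on the segment between the random initialization and the trained network, and saw that it typically falls monotonically.

\citet{safran} asked whether geometry of this kind can be proved for networks of moderate size on a fixed dataset, and whether it comes from \emph{overspecification}, that is, from using a larger network than the data requires. They showed, under mild conditions, that with probability at least about $1/2$ some strictly decreasing path leads from the initialization to a global minimum. Their path is curved, since the scale of the output layer is tuned anew at each of its points. A segment offers no such freedom. Once its endpoint is fixed, all layers move together, and in between they hold mixtures of random and useful weights. To our knowledge, exactly decreasing segments have been established only for networks that are effectively linear or for special data models.

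We show that they are a general feature of mildly overspecified networks. Call a point \emph{visible} if the loss decreases strictly on the segment from the initialization to that point.

In the first part (Sec.~\ref{sec:deep}) we treat networks of any depth. If a network interpolates the data, then one spare layer and a bounded number of spare neurons per layer make a global minimum visible with probability $1-\delta$. The only other demand on the width is that it exceed a polylogarithm of the sample size and of the norm of the interpolating network. There is no dependence on the input dimension, no distributional assumption, and no assumption on the spectrum of a kernel. As a consequence, arbitrary labels can be fitted along a decreasing segment at width $O(\sqrt m)$, the order at which they can be fitted at all in low dimension.

In the second part (Sec.~\ref{sec:two}) we treat two-layer networks. Here no spare layer is needed, a polylogarithmic factor in the width suffices, and the predictions themselves move on a nearly straight line.

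These statements are geometric. We construct the endpoint from an interpolating network and the initialization, and we do not prove that gradient descent ends there. So we establish that the line exists, but not why training tends to select one. Our setting is also narrower than that of \citet[Thm.~1]{safran}: we use the squared loss, a scalar output, interpolable data and Gaussian initialization at the standard scale.

We now discuss related work. The closest study is that of \citet{lucas}. They give a sufficient condition for monotonicity in terms of the curvature of the path of predictions, analyze two-layer linear networks and very wide networks that stay near their linearization \citep{jacot,chizat}, and exhibit training runs that violate the property. \citet{frankle} observed that in larger models the curve has a long plateau, and \citet{wang} explained such plateaus by depth and by the output biases. If the last hidden layer has rank $m$ on the data, a decreasing segment is obtained by moving the output weights alone \citep{livni}. Widths of order $m$ also underlie the general results on descent paths of \citet{venturi} and \citet{nguyen}. For narrower networks, \citet{freeman}, \citet{kuditipudi} and \citet{baturin} construct paths with small barriers, which are neither straight nor exactly monotone, and \citet{karhadkar} show that most activation regions contain no bad differentiable local minimum. \citet{czarnecki} show that the loss surface of a large enough network contains approximately any low-dimensional pattern. We borrow their idea of letting a neuron record the position within a slice. Their slices, however, need not pass through the initialization.

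\section{Preliminaries and Notation}

We write $\relu{z}=\max\{0,z\}$, applied coordinatewise, and $\bar x=(x,1)$. The norm $\norm{\cdot}$ is Euclidean.

\subsection{ReLU Neural Networks}
A network of depth $h$ has $H=h-1$ hidden layers and computes
\[
z_1=W_1\bar x,\qquad z_l=W_la_{l-1}+b_l\quad(2\le l\le H),\qquad a_l=\relu{z_l},\qquad N(\Wcal)(x)=\inner{v,a_H}.
\]
Here $\Wcal$ is the vector of all parameters, and the last column of $W_1$ holds the first-layer biases. The network has \emph{width} $n$ if every hidden layer has $n$ neurons. Its \emph{norm} is $\norm{\Wcal}$.

\subsection{Objective Function}
A sample is a sequence $S=(x_t,y_t)_{t=1}^m$ with $x_t\in\R^d$, $\norm{x_t}=1$ and $|y_t|\le1$. Inputs in the unit ball can be brought to this form by appending a coordinate. For functions on the sample, let $\inner{f,g}_S=\frac1m\sum_tf(x_t)g(x_t)$, with norm $\norm{\cdot}_S$. The objective is
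\[
L_S(\Wcal)=\norm{N(\Wcal)-y}_S^2 .
\]
For $B\ge3$, we call $S$ \emph{$(h,k,B)$-realizable} if some network of depth $h$, width $k$ and norm at most $B$ has zero loss. We refer to it as the \emph{reference network}.

\subsection{Visibility}
\begin{definition}
A point $\Wcal^1$ is \emph{visible} from $\Wcal^0$ if $s\mapsto L_S((1-s)\Wcal^0+s\Wcal^1)$ is strictly decreasing on $[0,1]$.
\end{definition}
Throughout, $u=1-s$, and $f_s$ is the function computed at position $s$ on the segment. A dot denotes the derivative in $s$.

\subsection{Initialization Scheme}
We use the variance-preserving scheme of \citet{he}.
\begin{assumption}\label{as:init}
The initial weights $\Wcal^0$ are independent. The entries of $W_1^0$ are $\mathcal N(0,1)$. The entries of $W_2^0,\dots,W_H^0$ and $v^0$ are $\mathcal N(0,2/n)$, and $b_2^0=\dots=b_H^0=0$.
\end{assumption}

\section{Networks of Any Depth: A Straight Line to a Global Minimum}\label{sec:deep}

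Our main result is the following.

\begin{theorem}\label{thm:main}
For every $h\ge3$ and $\delta\in(0,1)$ there is $C=C(h,\delta)$ such that the following holds. Let $S$ be $(h-1,k,B)$-realizable. Initialize a network of depth $h$ and width
\[
n\ \ge\ \max\{k+C,\ C\log^C(mB)\}
\]
as in Assumption~\ref{as:init}. With probability at least $1-\delta$, a point with zero loss is visible from $\Wcal^0$.
\end{theorem}

Thus the reference network may occupy all but a constant number of the neurons in its layers. Both its norm and the sample size may be as large as $\exp(n^{c})$ for a constant $c>0$.

The proof is in Appendix~\ref{app:main} and has three parts.

First, we must make room for the reference network, which means erasing the initial function $f_0$. Sending the initial weights to zero turns $f_0$ into $u^hf_0$. This can increase the loss, because $f_0$ may be correlated with the labels. We show that nearly all of this correlation is captured by a function $g$ that a constant number of neurons can approximate. A signal read from layer $l$ and relayed to the output by spare neurons arrives with the coefficient $s^{h-l}u^l$. These are the Bernstein polynomials, so by reading $g$ from every layer we can bring it in at exactly the rate at which $f_0$ fades.

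Second, the reference network is installed at a tiny scale, where it disturbs nothing. Its output is meaningless until $s$ is very close to $1$. Two neurons of the spare layer amplify this output, and a large negative input keeps them inactive until that moment. They then move each prediction towards its label.

Third, those two neurons start out random, and they are switched off abruptly near $s=0$. This may create a tiny but steep bump. We cancel it with a cascade of other neurons, switched off at speeds $1,2,4,\dots$, whose removal lowers the loss on every time scale.

Combining the theorem with a memorization construction in the style of \citet{yun} gives a statement about arbitrary labels.

\begin{corollary}\label{cor:mem}
For every $h\ge4$ and $\delta\in(0,1)$ there is $C$ such that the following holds. If the inputs are at pairwise distance at least $\gamma\in(0,1]$ and $n\ge\max\{2\sqrt m+C,\ C\log^C(3m/\gamma)\}$, then with probability at least $1-\delta$ a point with zero loss is visible from $\Wcal^0$.
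\end{corollary}

Fitting generic labels takes at least $m$ parameters. So when $d=O(\sqrt m)$, the order $\sqrt m$ is needed for a point with zero loss even to exist.

In Theorem~\ref{thm:main}, the part of the labels that $g$ does not explain is fitted in a very short final interval. If the reference network has moderate size and norm, we need neither this steep drop nor the spare layer.

\begin{theorem}\label{thm:same}
For every $h\ge2$ and $\delta\in(0,1)$ there is $C$ such that the following holds. Let $S$ be $(h,k,B)$-realizable, and initialize a network of depth $h$ and width $n\ge C(kB\log(3m))^C$ as in Assumption~\ref{as:init}. With probability at least $1-\delta$, some point visible from $\Wcal^0$ computes the same function on $\R^d$ as the reference network.
\end{theorem}

Here the unexplained part of the labels enters with the coefficient $s^h$ (see Appendix~\ref{app:same}). Since the endpoint computes the reference function everywhere, the added width causes no overfitting.

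Neither theorem assumes that the sample is computationally easy, and learning small networks is intractable under cryptographic assumptions \citep{livni,danielyvardi}. The existence of a decreasing straight line to a global minimum is therefore no evidence, by itself, that the minimum can be found efficiently.

\section{Two-layer ReLU Networks}\label{sec:two}

For two layers we obtain both the same depth and a polylogarithmic dependence on the norm.

\begin{theorem}\label{thm:two}
For every $\delta\in(0,1)$ there is $C$ such that the following holds. Let $S$ be $(2,k,B)$-realizable, and initialize a two-layer network of width $n\ge Ck\log^C(mkB)$ as in Assumption~\ref{as:init}. With probability at least $1-\delta$, some point visible from $\Wcal^0$ computes the same function on $\R^d$ as the reference network, and along the segment
\[
\norm{f_s-((1-s)f_0+sy)}_S\le\delta\qquad\text{for all }s\in[0,1].
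\]
\end{theorem}

Along this one direction the network behaves like a linear model, although the neurons that fit the data turn all the way to the directions of the reference network. The idea is to represent each reference neuron as a small difference between two large neurons, whose output weights have opposite signs and never move. The errors caused by their random initial weights are then almost exactly symmetric, so they add up to order $\sqrt{k/n}$ rather than $k/\sqrt n$. The cascade from Theorem~\ref{thm:main} absorbs what is left. The proof is in Appendix~\ref{app:two}.

We leave open whether width $k\cdot\mathrm{polylog}(mkB)$ suffices without a spare layer at every depth, and for which data the endpoint of gradient descent is visible.

\appendix

\section{Proofs of Segment Properties}

\subsection{Conventions and Basic Estimates}

Put $\eta=\delta/40$. The constant $\epsilon\in(0,\eta/10)$ will be chosen small in terms of $h$ and $\delta$. Constants in $O(\cdot)$ may depend on $h,\delta,\epsilon$, except that in $O(\epsilon)$ they depend on $h$ and $\delta$ only.

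Let $\Lambda=\log(mnB)$. In the proof of Theorem~\ref{thm:same} only, let $\Lambda=kB\log(mn)$ instead. The notation $\Ot(\cdot)$ also hides a constant power of $\Lambda$. In each theorem, a large $C$ makes $n$ exceed any prescribed constant times any prescribed power of $\Lambda$. In Theorem~\ref{thm:two} the same holds for $n/k$. We write ``w.h.p.'' for ``with probability $1-O(1/n)$''. Bounds on neurons hold simultaneously for all neurons and all inputs $x_t$, and we usually suppress the input.

A \emph{path} is a continuous piecewise polynomial function on $[0,1]$. Derivatives are taken away from the finitely many breakpoints, and
\[
\norm{\phi}_*=\sup_s\norm{\phi(s)}+\sup_s\norm{\dot\phi(s)} .
\]
On any segment and for a fixed input, $a_l(s)$ is a path of degree at most $l$ with at most $(hn+1)^l$ pieces. Indeed, each neuron adds at most $h$ breakpoints to each piece of the previous layer. To prove visibility it therefore suffices to show that $\inner{f_s-y,\dot f_s}_S<0$ outside a finite set.

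Superscripts $0$ and $1$ refer to the two ends of the segment. The preactivations split as
\[
z_l(s)=\xi_l(s)+s\,(W_l^1a_{l-1}(s)+b_l^1),\qquad \xi_l(s):=u\,W_l^0a_{l-1}(s),
\]
with $a_0=\bar x$ and $b_1=0$. We call the second term the \emph{drive}. Note that $\xi_l(0)=z_l^0$ and $\xi_l(1)=0$.

Let $\kappa(t)=\frac1\pi(\sqrt{1-t^2}+(\pi-\arccos t)\,t)$ be the arc-cosine kernel \citep{cho}, and let
\[
K_l(x,x')=\kappa^{\circ l}\big(\tfrac{1+\inner{x,x'}}2\big).
\]
The function $\kappa$ is increasing and $1$-Lipschitz, with $\kappa(0)=1/\pi$ and $\kappa(1)=1$. The first lemma is standard \citep[cf.][]{dfs}.

\begin{lemma}\label{lem:init}
W.h.p.\ $z^0_{l,i}=\Ot(1)$, $v_i^0=\Ot(n^{-1/2})$, $\norm{W_l^0}_{\rm op}\le5$ for $l\ge2$, and
\[
\tfrac1n\inner{a_l^0(x_t),a_l^0(x_{t'})}=K_l(x_t,x_{t'})+\Ot(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
Given the earlier layers, the pairs $(z^0_{l,i}(x_t),z^0_{l,i}(x_{t'}))$ are i.i.d.\ centered Gaussians, with some covariance $\Sigma$. The product of their positive parts is subexponential with mean $\frac12\sqrt{\Sigma_{11}\Sigma_{22}}\,\kappa(\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}})$. This is Lipschitz in $\Sigma$ when the diagonal is near $2$. Bernstein's inequality and induction on $l$ give the last claim. The others are the usual Gaussian tail and operator norm bounds.
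\end{proof}

\begin{lemma}\label{lem:proj}
Let $e$ be a path in $\R^n$ of degree $O(1)$ with $n^{O(1)}$ pieces, and let $w\sim\mathcal N(0,2I/n)$ be independent of $e$. With probability at least $1-(mn)^{-3}$, we have $\norm{\inner{w,e}}_*=\Ot(n^{-1/2})\norm{e}_*$.
\end{lemma}
\begin{proof}
On each piece, $e$ and $\dot e$ lie in the span of the $O(1)$ coefficient vectors. By a union bound, the projection of $w$ onto each of these spans has norm $\Ot(n^{-1/2})$.
\end{proof}

The next lemma lets us control derivatives although activation patterns change.

\begin{lemma}\label{lem:relu}
Let $z$ be a vector, $\phi$ a path, and $e=\relu{u^lz+\phi}-u^l\relu{z}$. Then $\norm{ue}_*\le(l+2)\norm{\phi}_*$. If $l\ge2$, then also $\norm{e}_*\le\norm{\phi}_*+l\sqrt{\norm{z}\norm{\phi}_*}$. The same holds with $s$ in place of $u$.
\end{lemma}
\begin{proof}
We have $|e_i|\le|\phi_i|$. The two ReLUs in coordinate $i$ can be in different states only if $u^l|z_i|\le|\phi_i|$, so
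\[
|\dot e_i|\le|\dot\phi_i|+l\,u^{l-1}|z_i|\,\one\{u^l|z_i|\le|\phi_i|\}.
\]
The last term is at most $l|\phi_i|/u$, which gives the first claim. For $l\ge2$ it is also at most $l\sqrt{|z_i||\phi_i|}$, because $u^{2l-2}\le u^l$. Cauchy--Schwarz gives the second claim.
\end{proof}

\subsection{Splitting the Initial Residual}

Call $g$ \emph{simple} if $g(x)=\E\big[\psi(w)\relu{\inner{w,\bar x}}\big]$, where $w\sim\mathcal N(0,I_{d+1})$ and $\psi(w)$ has sub-Gaussian norm $O(1)$. The constant function $\one$ is simple, with $\psi(w)=2w_{d+1}$.

\begin{lemma}\label{lem:split}
There is a simple function $g$, not depending on $\Wcal^0$, such that the following holds with probability at least $1-\delta/2$. For some $\sigma\in\{\pm1\}$ we have $\sigma\inner{f_0-y,\one}_S\ge2\eta$. Moreover, the functions
\[
p_1=f_0-g-\sigma\eta\one,\qquad p_2=\sigma\eta\one,\qquad p_3=g-y,
\]
whose sum is $f_0-y$, satisfy $\norm{p_i}_S\le\sqrt{20/\delta}+2$ and $\inner{p_i,p_j}_S\ge-2\epsilon$ for all $i,j$.
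\end{lemma}
\begin{proof}
Let $(Kf)(x)=\frac1m\sum_tK_1(x,x_t)f(x_t)$, a positive semidefinite operator on functions on the sample. For a constant $\lambda>0$ put $\rho=\lambda(K+\lambda)^{-1}y$ and $g=K\rho/\lambda$. Then $g+\rho=y$ and $\inner{\rho,g}_S\ge0$. Hence $\norm{g}_S,\norm{\rho}_S\le1$ and $\inner{\rho,K\rho}_S\le\lambda$. The function $g$ is simple, with $\psi(w)=\frac1{\lambda m}\sum_t\rho_t\relu{\inner{w,\bar x_t}}$.

Since $\kappa''(t)=1/(\pi\sqrt{1-t^2})$, the Taylor coefficients of $\kappa$ are nonnegative, and infinitely many are positive. Therefore
\[
K_1=\sum_{j\ge0}\pi_j\inner{x,x'}^j,\qquad K_H=\sum_{j\ge0}\pi_j'\inner{x,x'}^j,
\]
where every $\pi_j>0$, every $\pi'_j\ge0$, and $\sum_j\pi_j'=1$. These coefficients depend only on $h$. The numbers $\mu_j=m^{-2}\sum_{t,t'}\rho_t\rho_{t'}\inner{x_t,x_{t'}}^j$ lie in $[0,1]$ and satisfy $\sum_j\pi_j\mu_j\le\lambda$. Thus $\inner{\rho,\one}_S^2=\mu_0\le\lambda/\pi_0$.

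Condition on hidden layers that satisfy Lemma~\ref{lem:init}. Then $\inner{\rho,f_0}_S$ is a centered Gaussian with variance at most
\[
2\sum_j\pi_j'\min\{1,\lambda/\pi_j\}+\Ot(n^{-1/2}).
\]
The sum tends to $0$ with $\lambda$. So for a small constant $\lambda$ we have $|\inner{\rho,\one}_S|\le\epsilon$, and $|\inner{\rho,f_0}_S|\le\epsilon$ except with probability $\delta/10$.

Since $K_H\ge1/\pi$, the Gaussian $\inner{f_0,\one}_S$ has variance at least $1/2$. Hence $|\inner{f_0-y,\one}_S|\ge2\eta$ except with probability $4\eta=\delta/10$. Finally $\E\norm{f_0}_S^2=2$, so $\norm{f_0}_S^2\le20/\delta$ except with probability $\delta/10$. On these events, as $p_3=-\rho$,
\[
\inner{p_1,p_2}_S\ge\eta(2\eta-\epsilon-\eta)\ge0,\qquad\inner{p_2,p_3}_S\ge-\epsilon,\qquad\inner{p_1,p_3}_S\ge\inner{\rho,g}_S-2\epsilon\ge-2\epsilon.\qedhere
\]
\end{proof}

\subsection{Steering with a Bounded Number of Neurons}\label{app:steer}

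Let $G(s)=Q(s)g+Q'(s)\one$, where $g$ is a fixed simple function and $Q,Q'$ are two fixed polynomials of degree at most $h$ that vanish at $0$. We construct an endpoint for which $f_s$ is close to $u^hf_0+G(s)$.

The Bernstein polynomials $s^{h-l}u^l$, $0\le l\le H$, span the polynomials of this kind, and $s^h=s^{h-1}-s^{h-1}u$. So we can write
\[
G(s)=s^{h-1}g_0+\sum_{l=1}^Hs^{h-l}u^lg_l
\]
with simple functions $g_l$, represented by $\psi_l$. If $Q(1)=Q'(1)=0$, then $\psi_0=0$.

\paragraph{Reading $g_l$ from layer $l\ge2$.}
We use the approximate reversibility of random ReLU layers \citep[cf.][]{arora}. Let $w_i$ be the rows of $W_1^0$. Put $c^{(1)}=(\psi_l(w_i)/n)_{i\le n}$ and $c^{(j+1)}=W^0_{j+1}c^{(j)}$. For $w\sim\mathcal N(0,2I/n)$, the variable $\inner{w,c}\relu{\inner{w,a}}$ has mean $\inner{c,a}/n$ and subexponential norm $O(\norm{c}\norm{a}/n)$. By Bernstein's inequality and induction on $j$, w.h.p.\ the vector $c_l:=c^{(l)}$ satisfies
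\begin{equation}\label{eq:decode}
\norm{c_l}_\infty=\Ot(1/n),\qquad\inner{c_l,a_l^0(x_t)}=g_l(x_t)+\Ot(n^{-1/2}).
\end{equation}
This stays true if $\Ot(1)$ coordinates of $c_l$ are set to zero.

\paragraph{The endpoint.}
Let $\alpha=n^{1/8}$ and $\beta=n^{1/4}$, and let $J$ be a large constant. We define linear functionals $P_l$ on layer $l-1$.
\begin{itemize}
\item In layer $1$ reserve disjoint sets $I_0,I_1$ of $J$ neurons each. Those in $I_0$ keep their initial weights, and those in $I_1$ end at zero. Put $P_2(a)=\frac1J\sum_{i\in I_0}\psi_0(w_i)a_i+\frac1J\sum_{i\in I_1}\psi_1(w_i)a_i$.
\item In each layer $2\le l\le H$ reserve two \emph{relay} neurons, indexed by $\pm$, with final preactivations $\beta\pm\alpha P_l(a_{l-1})$. Set their coordinates in $c_l$ to zero. Put $R_l(a)=(a_+-a_-)/(2\alpha)$ and $P_{l+1}(a)=R_l(a)+\inner{c_l,a}$.
\item The final output layer is the functional $P_h$.
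\end{itemize}
All other hidden neurons are \emph{free}. They may have any final parameters that do not depend on $\Wcal^0$, provided that in each layer their weights have total norm at most $1/n$ and their biases have total norm at most $2\beta$.

\begin{lemma}\label{lem:steer}
With probability at least $1-\delta/8$:
\begin{enumerate}
\item $\norm{\xi_{l,i}}_*=\Ot(1)$, $\norm{a_l}_*=\Ot(\sqrt n)$, and $|\dot f_s(x_t)|=\Ot(1)$.
\item All relay neurons are active on the whole sample at $s=1$.
\item $\norm{\frac{d}{ds}(f_s-u^hf_0-G(s))}_S\le\epsilon$ for all $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y_l(s)=sP_l(a_{l-1}(s))$. Then $Y_2=s\hat g_0+su\hat g_1$ exactly, where $\hat g_j(x)=\frac1J\sum_{i\in I_j}\psi_j(w_i)\relu{\inner{w_i,\bar x}}$. W.h.p.\ $\hat g_j(x_t)=\Ot(1)$. Also $\E\norm{\hat g_j-g_j}_S^2=O(1/J)$. So for large $J$, both of these errors are at most $\epsilon/(4h)$, except with probability $\delta/10$.

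Put $\phi_l=z_l(s)-u^lz_l^0$ and $e_l=a_l(s)-u^la_l^0$. We show by induction on $l$ that w.h.p.
\begin{equation}\label{eq:ind}
\norm{\phi_l}_*=\Ot(\beta),\qquad\norm{\xi_{l,i}}_*=\Ot(1),\qquad\norm{Y_{l+1}}_*=\Ot(1).
\end{equation}
By Lemma~\ref{lem:relu}, the first bound implies
\begin{equation}\label{eq:e}
\norm{ue_l}_*=\Ot(\beta),\qquad\text{and}\qquad\norm{e_l}_*=\Ot(n^{3/8})\ \text{ if }l\ge2.
\end{equation}
It also implies $\norm{a_l}_*\le\norm{z_l}_*=\Ot(\sqrt n)$. For $l=1$, \eqref{eq:ind} is immediate.

Let $l\ge2$. We have $\xi_l=u^lz_l^0+W_l^0(ue_{l-1})$, and $e_{l-1}$ is independent of $W_l^0$. Lemma~\ref{lem:proj}, applied to each row, gives the second bound in \eqref{eq:ind}. Next, $\phi_l$ is $W_l^0(ue_{l-1})$ plus the drive. The drive of the relays is $s\beta\pm\alpha Y_l$, and that of the free neurons has $\norm{\cdot}_*$-norm $O(\beta)$. With $\norm{W_l^0}_{\rm op}\le5$, this gives the first bound.

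Since $Y_l(0)=0$, we have $\alpha|Y_l(s)|\le s\beta/2$. So both relays are active for $s\ge s_1$, where $s_1=\Ot(1/\beta)$. There $R_l=Y_l+(\xi_{l,+}-\xi_{l,-})/(2\alpha)$. For $s\le s_1$ we have $R_l=\Ot(1/\alpha)$ and $\dot R_l=\Ot(\beta/\alpha)$, so $sR_l$, $sY_l$ and their derivatives are all $\Ot(1/\alpha)$. Altogether $\norm{sR_l-sY_l}_*=\Ot(1/\alpha)$. By \eqref{eq:decode} and \eqref{eq:e}, $\norm{\inner{c_l,a_l}-u^lg_l}_*=\Ot(n^{-1/8})$. Hence
\begin{equation}\label{eq:rec}
\norm{Y_{l+1}-sY_l-su^lg_l}_*=\Ot(n^{-1/8}),
\end{equation}
which completes the induction and also proves the second claim.

Finally, $f_s=u^hf_0+\inner{v^0,ue_H}+Y_h$. The middle term has $\norm{\cdot}_*$-norm $\Ot(n^{-1/4})$ by Lemma~\ref{lem:proj}. Iterating \eqref{eq:rec} shows that $Y_h$ is within $\Ot(n^{-1/8})$, in the same norm, of
\[
G(s)+s^{h-1}(\hat g_0-g_0)+s^{h-1}u(\hat g_1-g_1).
\]
The remaining claims follow.
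\end{proof}

\subsection{The Cascade}\label{app:cascade}

Let $M\le(mnB)^{O(1)}$ be a power of two, and put
\[
\omega(s)=\min\{M,1/s\},\qquad\nu=\Lambda^{-C_1},\qquad q=\lceil\nu\sqrt n\,\rceil .
\]
The large constant $C_1$ is chosen before $C$. The factors hidden in $\Ot$ do not depend on it. Note that $\int_0^1\omega=\Ot(1)$.

In the last hidden layer reserve disjoint sets $\Kcal_j$ of $q$ neurons, for $0\le j\le\log_2M$. Their final incoming and outgoing weights are zero. With $\sigma$ from Lemma~\ref{lem:split}, neuron $i\in\Kcal_j$ has final bias $-2^j$ if $\sigma v_i^0>0$, and final bias $0$ otherwise. Let $A(s)$ be the total contribution of these $\Ot(\nu\sqrt n)$ neurons to the output.

\begin{lemma}\label{lem:cascade}
W.h.p.\ the following implication holds. Suppose that the event of Lemma~\ref{lem:split} occurs and that $\norm{\xi_{H,i}}_*=\Ot(1)$. Then $A=\Ot(\nu)$, and $\dot A=\Ot(\sqrt\nu)$ for $s\ge\sqrt\nu$. Suppose further that $\hat f=F+E+A$, where $F,E$ are paths of functions on the sample with
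\[
\hat f_0=F(0)=f_0,\qquad\norm{\dot F}_S=O(1),\qquad\norm{\dot E(s)}_S\le2\epsilon+\nu^2\omega(s).
\]
Then:
\begin{enumerate}
\item $\norm{\hat f_s-F(s)}_S\le3\epsilon$ for all $s$.
\item $\norm{\frac d{ds}(\hat f_s-F(s))}_S\le3\epsilon$ for $s\ge\sqrt\nu$.
\item $\inner{\hat f_s-y,\frac d{ds}(\hat f_s-F(s))}_S\le3\epsilon\norm{\hat f_s-y}_S$ for all $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Neuron $i$ contributes $uv_i^0\relu{\xi_{H,i}+sb_i}$, where $b_i\le0$ is its final bias. So $A=\Ot(\nu)$, and
\[
\dot A=-\sigma uT+\Ot(\nu),\qquad T(s,x)=\sum_j2^j\sum_{i\in\Kcal_j}\relu{\sigma v_i^0}\one\{\xi_{H,i}(s,x)>s2^j\}.
\]
Let $\Lambda'=\Ot(1)$, $\Lambda'\ge1$, bound all $|\xi_{H,i}|$. Only groups with $s2^j\le\Lambda'$ contribute, so $T=\Ot(\nu)\,\omega(s)$. This gives the bound on $\dot A$ and claim~2. Claim~1 follows by integrating $\dot E$ and using $A=\Ot(\nu)$.

It remains to prove claim~3 for $s\le\sqrt\nu$. Let $\bar\Phi$ be the standard Gaussian tail. Given the earlier layers, the $z^0_{H,i}(x_t)$ are i.i.d.\ centered Gaussians with variance $2+\Ot(n^{-1/2})$, independent of $v^0$. Hence w.h.p., for all $j,t$, both signs $\sigma$, and all real $\tau$,
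\[
\sum_{i\in\Kcal_j}\relu{\sigma v_i^0}\one\{z^0_{H,i}(x_t)>\tau\}=\frac q{\sqrt{\pi n}}\Big(\bar\Phi(\tau/\sqrt2)+\Ot(q^{-1/2})\Big).
\]
To see this, apply sub-Gaussian concentration at $q+1$ equally spaced quantiles, and use monotonicity in $\tau$.

For $s\le\sqrt\nu$ we have $\xi_{H,i}(s)=z^0_{H,i}+\Ot(\sqrt\nu)$, and $q^{-1/2}\le\sqrt\nu$. Therefore
\[
T(s,x_t)=\bar T(s)+\Ot(\nu^{3/2})\,\omega(s),\qquad\bar T(s):=\frac q{\sqrt{\pi n}}\sum_{j:\,s2^j\le\Lambda'}2^j\,\bar\Phi(s2^j/\sqrt2).
\]
The quantity $\bar T$ does not depend on the input. The term with the largest $2^j\le\omega(s)$ shows that $\bar T(s)\ge c\,\nu\,\omega(s)$ for an absolute constant $c>0$.

By claim~1, $\norm{\hat f_s-f_0}_S\le3\epsilon+O(\sqrt\nu)\le\eta$. So $r=\hat f_s-y$ satisfies $\sigma\inner{r,\one}_S\ge\eta$ and $\norm{r}_S=O(1)$. It follows that
\[
\inner{r,\dot A+\dot E}_S\le\Big(-\tfrac12c\eta\nu+\Ot(\nu^{3/2})\Big)\omega(s)+3\epsilon\norm{r}_S .
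\]
The bracket is negative for large $C_1$.
\end{proof}

\section{Proofs of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $g,\sigma,p_1,p_2,p_3$ from Lemma~\ref{lem:split}, and define
\[
F(s)=y+u^hp_1+(1-\tfrac s2)p_2+p_3=u^hf_0+(1-u^h)g+\sigma\eta(1-\tfrac s2-u^h)\one .
\]
Both $F-y$ and $-\dot F$ are nonnegative combinations of the $p_i$, so
\begin{equation}\label{eq:guide}
\inner{F-y,\dot F}_S\le-\tfrac14\norm{p_2}_S^2+O(\epsilon)=-\tfrac14\eta^2+O(\epsilon).
\end{equation}

\paragraph{Step 1: the lower layers.}
Apply the construction of Appendix~\ref{app:steer} to $G=F-u^hf_0$. Since $\sigma$ is random, we require Lemma~\ref{lem:steer} for both of its values. All events used below then hold together with probability at least $1-\delta/2-\delta/4-O(1/n)\ge1-\delta$.

The reference network has $H-1$ hidden layers, with parameters $W_l^*,b_l^*,v^*$. Let $\theta=1/(nB)$. In each layer $l\le H-1$, give $k$ free neurons the final parameters $\theta W_l^*$ and $\theta^lb_l^*$, connected only to the corresponding neurons of the previous layer. At $s=1$ they compute $\theta^l$ times the reference activations. Give one more free neuron in layer $H-1$, the \emph{clock}, final weights zero and final bias $\beta$. All other free neurons end at zero. This uses only $n\ge k+2J+3$.

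Let $a^{\rm ref}$ and $a^{\rm clock}$ denote the corresponding coordinates of layer $H-1$. Define the affine functionals
\[
D(a)=\theta^{-(H-1)}\inner{v^*,a^{\rm ref}}-P_H(a),\qquad U(a)=1-a^{\rm clock}/\beta,
\]
and write $D(s),U(s)$ for their values at $a_{H-1}(s)$. By Lemma~\ref{lem:steer}, $\norm{D}_*\le\Delta$ for a deterministic $\Delta$ with $n\le\Delta\le(nB)^{O(1)}$.

At $s=1$ the only nonzero neurons of layer $H$ are the relays, and both are active. So the output on $x_t$ is
\begin{equation}\label{eq:end}
P_H(a_{H-1}(1))=y_t-D(1).
\end{equation}
The clock equals $\relu{\xi+s\beta}$, where $\norm{\xi}_*=\Ot(1)$ and $\xi(1)=0$, so that $\xi(s)=\Ot(u)$. Hence
\begin{equation}\label{eq:clock}
u/2\le U\le2u,\qquad|\dot U|\le2,\qquad\text{and}\qquad\dot U\le-1/2\ \text{ for }s\ge1/2 .
\end{equation}

\paragraph{Step 2: the last hidden layer.}
Let $M$ be the power of two in $[mn\Delta,2mn\Delta)$. We now reassign some free neurons of layer $H$, which affects no other hidden neuron. We install the cascade of Appendix~\ref{app:cascade}. We also install two \emph{gates}, with final preactivations $\pm D-MU$ and final output weights $\pm1$. Before the reassignment each of these neurons contributed $\Ot(n^{-1/2})$ in $\norm{\cdot}_*$, by \eqref{eq:decode}. So the total contribution removed is $\Ot(\nu)$.

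The gates contribute $(uv^0_\pm\pm s)\relu{\zeta_\pm}$, where
\[
\zeta_\pm=\xi_\pm+s(\pm D-MU),\qquad\norm{\xi_\pm}_*=\Ot(1),\qquad\xi_\pm(s)=\Ot(u).
\]
At $s=1$ they add $D(1)$ and the cascade adds nothing. By \eqref{eq:end}, the endpoint has zero loss.

For $s\le1/2$, \eqref{eq:clock} gives $\zeta_\pm\le\Ot(1)-sM/8$. So a gate is active only if $s=\Ot(1/M)$. In that case $\zeta_\pm=\Ot(1)$, $\dot\zeta_\pm=O(M)$, and its output weight is $\Ot(n^{-1/2})$. The derivative of its contribution is therefore
\[
\Ot(M/\sqrt n)=\Ot(n^{-1/2})\,\omega(s).
\]
For $s\ge1/2$ we have $\zeta_\pm\le\Delta-Mu/8$, so a gate is active only if $u\le8\Delta/M$.

Let $\hat f_s$ be the output with the gates omitted for $s\ge1/2$. By Lemma~\ref{lem:steer} and the estimates above, $\hat f=F+E+A$ with $\norm{\dot E}_S\le2\epsilon+\nu^2\omega$. Lemma~\ref{lem:cascade} and \eqref{eq:guide} give, for all $s$,
\[
\inner{\hat f_s-y,\tfrac d{ds}\hat f_s}_S\le-\tfrac14\eta^2+O(\epsilon)<0
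\]
if $\epsilon$ is small enough. So the loss has negative derivative for $s\le1/2$, and also at those $s\ge1/2$ where no gate is active on any input, breakpoints aside.

\paragraph{Step 3: the final interval.}
Now let $0<u\le8\Delta/M$, and suppose that some gate is active on some input. Fix any input $x_t$, and let $r=f_s(x_t)-y_t$. By Lemmas~\ref{lem:steer} and~\ref{lem:cascade} we have $\frac d{ds}\hat f_s(x_t)=\Ot(1)$ on this interval. With \eqref{eq:end}, this gives
\[
\hat f_s(x_t)-y_t=-D(1)+\Ot(u),\qquad\text{while}\qquad\zeta_\pm=\pm D(1)-sMU+O(\Delta u).
\]
Since $M\ge n\Delta$, we have $\zeta_++\zeta_-<0$, so at most one gate is active on $x_t$.
\begin{itemize}
\item Suppose neither is active. Then $|D(1)|\le3Mu$, so $|r|\le4Mu$ and $r\dot r\le\Ot(Mu)$.
\item Suppose the gate $+$ is active. Then $0<\zeta_+\le\Delta$ and its output weight is $1+O(u)$. Hence $r=-sMU+O(\Delta u)\le-Mu/8$. Also $\dot\zeta_+=-sM\dot U+O(\Delta)$, because $MU\le16\Delta$. By \eqref{eq:clock}, $\dot r\ge M/8$. So $r\dot r\le-M^2u/64$. The gate $-$ is symmetric.
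\end{itemize}
At least one input is of the second kind. The sum of $r\dot r$ over the sample is therefore at most $-M^2u/64+\Ot(mMu)$, which is negative because $M\ge mn$. \qed

\subsection{Proof of Corollary~\ref{cor:mem}}

Let $e$ be a random unit vector in the span of the inputs, which has dimension at most $m$. For each pair of inputs, $|\inner{e,x_t-x_{t'}}|<\gamma/m^3$ has probability at most $m^{-5/2}$. So for some $e$ the projections $p=\inner{e,x_t}$ are $\gamma/m^3$-separated. Split them into at most $b=\lceil\sqrt m\,\rceil$ consecutive blocks of at most $b$ points.

On each block, piecewise linear interpolation writes the labels as $\sum_{j\le b}c_j\relu{p-\tau_j}$, with $|\tau_j|\le2$ and $|c_j|\le(3m/\gamma)^{O(1)}$. This equals
\[
\sum_{j\le b}\relu{\relu{c_j}(p-\tau_j)}-\sum_{j\le b}\relu{\relu{-c_j}(p-\tau_j)}.
\]
Use these $2b$ terms as the second hidden layer. Each of their preactivations is affine in $p$ on each block. It therefore extends to a continuous piecewise linear function with knots at the ends of the blocks and slopes $(3m/\gamma)^{O(1)}$. One first-layer neuron per knot, at most $2b$ in total, represents all of these functions.

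Further layers can pass the result on through $f=\relu{f}-\relu{-f}$. So $S$ is $(h-1,2b,(3m/\gamma)^{O(1)})$-realizable, and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Theorem~\ref{thm:same}}\label{app:same}

Recall that $\Ot$ now also hides powers of $k$ and $B$. Define
\[
F(s)=y+u^hp_1+up_2+(1-s^h)p_3=u^hf_0+G(s)+s^hy,
\]
where $G(s)=(1-u^h-s^h)g+\sigma\eta(u-u^h)\one$. The coefficients of the $p_i$ in $F-y$ lie in $[0,hu]$, and those in $-\dot F$ lie in $[0,h]$. Hence $\inner{F-y,\dot F}_S\le-u(\eta^2-O(\epsilon))$.

By adding one constant neuron per layer, we may assume that the reference network has no biases beyond the first layer. Denote its preactivations and activations by $z_l^*$ and $a_l^*$. Apply Appendix~\ref{app:steer} to $G$, for both signs $\sigma$. Give $k+1$ free neurons per layer the final weights $\alpha W_1^*,W_2^*,\dots,W_H^*$, and let the other free neurons end at zero. Set the coordinates of the $c_l$ on these $k+1$ neurons to zero, and give those in layer $H$ the final output weights $v^*/\alpha$.

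These weights are larger than Appendix~\ref{app:steer} allows. However, that restriction was used only to bound the drive of the free neurons by $\Ot(\beta)$, and we can verify this bound within the same induction. On the $k+1$ neurons write $a_l(s)=\alpha s^la_l^*+e'_l$. Their preactivations are
\[
\alpha s^lz_l^*+\xi_l+W_l^*(se'_{l-1}),
\]
with the last term absent for $l=1$. The bound $\norm{\xi_{l,i}}_*=\Ot(1)$ uses only earlier layers. So Lemma~\ref{lem:relu}, with $s$ in place of $u$, gives $\norm{se'_l}_*=\Ot(1)$ inductively, and the drive is $\Ot(\alpha)$.

Thus Lemma~\ref{lem:steer} applies to the rest of the output. The added output weights contribute $s^hy+\inner{v^*,se_H'}/\alpha$, and the last term is $\Ot(1/\alpha)$ in $\norm{\cdot}_*$. It follows that $\norm{\dot f_s-\dot F(s)}_S\le2\epsilon$.

At $s=1$ we have $P_2=0$ on every input, because $\psi_0=0$. Then the two relays in each layer are equal, and every $P_l$ vanishes. So the endpoint computes exactly the reference function. In particular $f_1=F(1)$ on the sample, and hence $\norm{f_s-F(s)}_S\le2\epsilon u$. Therefore
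\[
\inner{f_s-y,\dot f_s}_S\le-u(\eta^2-O(\epsilon))<0\qquad\text{for }s<1.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Write the reference function as $\sum_{j\le k}\varsigma_j\relu{\inner{w_j^*,\bar x}}$, with $\varsigma_j=\pm1$ and $\norm{w_j^*}\le B^2$. Let $\Theta=mn^2$, and let $M$ be the least power of two above $2\sqrt n\,\Theta B^2$. Install the cascade. Here $\xi_{1,i}=uz_i^0$, so the hypothesis on $\xi$ in Lemma~\ref{lem:cascade} holds w.h.p.

W.h.p.\ the remaining neurons include at least $k$ with each sign of $v_i^0$. Looking only at these signs, assign to each $j$ a neuron $j_+$ with positive output weight and a neuron $j_-$ with negative output weight. Keep their output weights fixed, and give them the final incoming weights
\[
(\Theta+\varsigma_j)\,w_j^*/|v^0_{j_+}|\qquad\text{and}\qquad\Theta\,w_j^*/|v^0_{j_-}| .
\]
Every other neuron keeps its incoming weights, and its output weight ends at zero. The endpoint then computes the reference function on $\R^d$.

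Fix an input $x_t$. Put $\vartheta_j=1+\varsigma_j/\Theta$ and
\[
\chi_j=\Theta\inner{w_j^*,\bar x_t},\qquad X_j^+=|v^0_{j_+}|\,z^0_{j_+}/\vartheta_j,\qquad X_j^-=|v^0_{j_-}|\,z^0_{j_-}.
\]
The $k$ pairs contribute $Z(s)=\sum_j\big(\vartheta_j\relu{uX_j^++s\chi_j}-\relu{uX_j^-+s\chi_j}\big)$. So
\[
\dot Z-y_t=\sum_j(\vartheta_jE_j^+-E_j^-),\qquad E_j^\pm(s):=\tfrac d{ds}\relu{uX_j^\pm+s\chi_j}-\relu{\chi_j}.
\]
Each $E_j^\pm$ is piecewise constant with at most one jump. The two ReLUs in it can be in different states only if $s|\chi_j|\le|X_j^\pm|$. Hence, by Lemma~\ref{lem:init} and the choice of $M$,
\[
|E_j^\pm(s)|\le|X_j^\pm|+\min\{|\chi_j|,\,|X_j^\pm|/s\}=\Ot(n^{-1/2})\,\omega(s).
\]

Condition on the signs of $v^0$. Without the factors $\vartheta_j$, the $2k$ variables $X_j^\pm$ would be i.i.d. Rescaling a centered Gaussian by $1+O(1/\Theta)$ changes its law by $O(1/\Theta)$ in total variation. So we may treat these variables as i.i.d., at a cost of $O(k/\Theta)$ in probability for each input, or $O(1/n)$ in all.

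Now condition also on the unordered pairs $\{X_j^+,X_j^-\}$. The functions $E_j^+-E_j^-$ are then fixed up to independent uniform signs, and together they take at most $2k+1$ vector values as $s$ varies. By Hoeffding's inequality and a union bound, w.h.p., for all $s$ and $t$,
\[
|\dot Z(s)-y_t|=\Ot(\sqrt{k/n})\,\omega(s)\le\nu^2\omega(s).
\]
Here we also used $|\vartheta_j-1|=1/\Theta$. Since $Z(1)=y_t$, integration gives $Z(0)=\Ot(\sqrt{k/n})$.

The full output is $f_s=Z(s)+A(s)+u(f_0-Z(0)-A(0))$. With $F(s)=uf_0+sy$, this is $F+E+A$, where $\dot E=\dot Z-y+Z(0)+A(0)$. So Lemma~\ref{lem:cascade} applies on the event of Lemma~\ref{lem:split}. Its first claim gives $\norm{f_s-F(s)}_S\le3\epsilon\le\delta$.

We have $\inner{F-y,\dot F}_S=-u\norm{f_0-y}_S^2\le-4u\eta^2$. For $s\le1/2$, the first and third claims give
\[
\inner{f_s-y,\dot f_s}_S\le-2\eta^2+O(\epsilon).
\]
For $s\ge1/2$, the second claim and $f_1=y$ give $\norm{f_s-F(s)}_S\le3\epsilon u$, so
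\[
\inner{f_s-y,\dot f_s}_S\le-u(4\eta^2-O(\epsilon)).
\]
For small $\epsilon$ both bounds are negative when $s<1$. The failure probability is at most $\delta/2+O(1/n)\le\delta$. \qed

\end{document}
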